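# Sharp Ridge Thresholds for Two-Timescale Off-Policy Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much ridge regularization the gradient critics of an off-policy actor-critic need when their key matrices can become singular during learning. Let $\epsilon$ be the ratio of the actor's stepsize to the critic's, and let the ridge weight be of order $\epsilon^\lambda$. Guaranteed tracking of the stationarity equations has critical exponent $4/3$, and guaranteed tracking of the projected Bellman error has critical exponent $2/3$. For critics with no ridge, a case left open by Zhang et al. (2020), this gives a necessary and sufficient stepsize condition. The exponent $2/3$ also governs the actor. A heavier ridge can trap it at a nonstationary policy even with perfect features, while a lighter one lets it cross simple singularities along the true gradient flow. Gating the ridge removes this conflict.

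## 1. Introduction

Off-policy actor-critic methods (Degris et al., 2012; Imani et al., 2018) improve a target policy using data from a fixed behavior policy. Zhang et al. (2020) proved two-timescale convergence for such a method with function approximation. Their algorithm, COF-PAC, has two linear critics modeled on GTD2 (Sutton et al., 2009): GEM learns the emphasis, and GQ2 learns action values. Both critics carry a ridge penalty with a fixed weight $\eta>0$. The proof needs this penalty, and the case $\eta=0$ under a changing policy is left open. The resulting bias is bounded by $O(\eta)$ plus approximation terms, provided, among other things, that the determinants of the critics' key matrices stay away from zero.

Nonsingularity is a mild assumption for one policy but a strong one for a moving policy. The key matrix has positive determinant at the behavior policy. It can have negative determinant elsewhere, as in the divergence example of Tsitsiklis and Van Roy (1996). Every continuous path between two such policies meets a singular one, and small perturbations of the problem do not change this. We ask what a gradient critic does at such a crossing, and what the ridge does to the actor there.

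In this paper, we answer both questions with sharp exponents. The critic's stepsize is $t^{-\alpha}$ and the actor's is $t^{-\beta}$, with $2/3<\alpha<\beta\le1$.

- **Critics.** Theorem 1 characterizes the ridge schedules that give each of four guarantees, with no rank assumption on the key matrix. With no ridge, the tracking conclusion of Zhang et al. holds on all problems if and only if $4\beta>3+\alpha$.
- **Actor.** Theorems 2 and 3 locate the ridge size at which singular policies can stop the actor. On a four-state problem with exact features, every constant ridge, however small, traps COF-PAC. The ridge-free algorithm passes through.
- **Gating.** Every schedule in our family that controls the Bellman error for arbitrary features is heavy enough to trap the actor. Theorem 4 obtains both guarantees by applying the ridge only when the weights are large.

## 2. Background

We mostly follow the notation of Zhang et al. (2020), with $\|x\|_M^2\doteq x^\top Mx$. The appendix contains all proofs.

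A finite Markov decision process with discount $\gamma\in[0,1)$ generates a trajectory $(S_t,A_t,R_{t+1})$ under a behavior policy $\mu$. Rewards are functions of transitions. Let $d_\mu$ be the stationary distribution and $D\doteq\mathrm{diag}(d_\mu)$. The target policy $\pi=\pi_\theta$, $\theta\in\mathbb R^K$, has transition matrix $P_\pi$, value functions $v_\pi,q_\pi$, and importance ratio $\rho_\theta\doteq\pi_\theta/\mu$. For an interest function $i\ge0$, the emphasis is $m_\pi\doteq D^{-1}(I-\gamma P_\pi^\top)^{-1}Di$.

**Policy Evaluation:** Let $Y_t\doteq(S_t,A_t,S_{t+1},A_{t+1})$. Both critics update $d_t\doteq(\kappa_t,w_t)$ by
$$
\begin{aligned}
\kappa_{t+1}&=\kappa_t+\alpha_t\big(b(Y_t)-A_{\theta_t}(Y_t)w_t-C(Y_t)\kappa_t\big),\\
w_{t+1}&=w_t+\alpha_t\big(A_{\theta_t}(Y_t)^\top\kappa_t-\eta_tw_t\big).
\end{aligned}\tag{1}
$$
With state features $x$, state-action features $\tilde x$, and primes marking the next state and action, the coefficients are:

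| Critic | $A_\theta(y)$ | $b(y)$ | $C(y)$ |
|---|---|---|---|
| GEM | $x'(x'-\gamma\rho_\theta x)^\top$ | $i'x'$ | $x'x'^\top$ |
| GQ2 | $\tilde x(\tilde x-\gamma\rho'_\theta\tilde x')^\top$ | $R\tilde x$ | $\tilde x\tilde x^\top$ |

Write $A(\theta),b,C$ for their stationary means. We call $A(\theta)$ the key matrix and define
$$
\bar G_\eta(\theta)\doteq\begin{bmatrix}C&A(\theta)\\-A(\theta)^\top&\eta I\end{bmatrix},\qquad
\bar h\doteq\begin{bmatrix}b\\0\end{bmatrix},\qquad
\mathcal E_\theta(w)\doteq\|b-A(\theta)w\|_{C^{-1}}.
$$
Thus $\mathcal E_\theta$ is the norm of the projected Bellman error. A critic is *realizable* if its target, $m_\pi$ or $q_\pi$, is linear in its features for every $\theta$. Under the assumptions below, the coefficient vector $w^*(\theta)$ is then bounded and Lipschitz, and $A(\theta)w^*(\theta)=b$.

**Control:** The objective is $J(\theta)\doteq\sum_sd_\mu(s)i(s)v_\pi(s)$. With $\psi_\theta\doteq\nabla\pi_\theta/\mu$, its gradient is $\nabla J=\mathbb E_{d_\mu,\mu}[m_\pi q_\pi\psi_\theta]$ (Imani et al., 2018). When both critics appear, $w$ denotes the weights of GEM and $u$ those of GQ2. The COF-PAC actor is
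$$
\theta_{t+1}=\theta_t+\beta_t\Gamma(w_t)\Gamma(u_t)\,(x_t^\top w_t)(\tilde x_t^\top u_t)\,\psi_{\theta_t}(S_t,A_t).\tag{2}
$$
We take the normalization $\Gamma(w)=\min\{1,(1+C_0)/(1+\|w\|)\}$, $C_0>0$, given by Zhang et al. The map $w\mapsto\Gamma(w)w$ is bounded and Lipschitz.

### 2.1. Assumptions

The following four assumptions hold throughout.

**Assumption 1.** *The behavior chain is ergodic and $\mu$ has full support.*

**Assumption 2.** *Each critic has linearly independent features.*

**Assumption 3.** *The map $\theta\mapsto\pi_\theta$ has bounded, continuous first and second derivatives.*

**Assumption 4.** *The algorithm starts at an index $t_0\ge2$. For constants $2/3<\alpha<\beta\le1$, $\eta_0>0$ and $\lambda\in[0,\infty]$,*
$$
\alpha_t=t^{-\alpha},\qquad\beta_t=t^{-\beta},\qquad\epsilon_t\doteq\beta_t/\alpha_t,\qquad\eta_t=\eta_0\epsilon_t^\lambda .
$$

Here $\lambda=0$ is the original COF-PAC, and $\lambda=\infty$ means no ridge.

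**Remark 1.** Assumptions 1–3 are essentially those of Zhang et al. The restriction $\alpha>2/3$ is stronger than the Robbins–Monro condition. We use it to control the noise, because the weights may be unbounded.

## 3. Gradient Critics with a Vanishing Ridge

**Motivation:** A scalar heuristic predicts the exponents. Suppose that $\dot w=A(b-Aw)-\eta w$ and $|\dot A|\le\epsilon$. Holding $A$ near $\sqrt\eta$ drives $w$ to order $\eta^{-1/2}$. If $A$ then moves away at full speed and $\eta$ is small, $w$ does not react until $|A|\approx\epsilon^{1/3}$. At that moment the error is of order $\epsilon^{1/3}\eta^{-1/2}$ and the gradient is of order $\epsilon^{2/3}\eta^{-1/2}$. These are small when $\eta\gg\epsilon^{2/3}$ and $\eta\gg\epsilon^{4/3}$, respectively.

The elapsed critic time $\tau_t\doteq\sum_{l=1}^{t-1}\alpha_l\asymp t^{1-\alpha}$ also limits growth, as a ridge of weight $1/\tau_t$ would. The effective exponent is therefore
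$$
\bar\lambda\doteq\min\Big\{\lambda,\ \frac{1-\alpha}{\beta-\alpha}\Big\}.
$$
The second entry is always at least $1$.

**Tracking:** We allow any slowly changing target policy, including the one generated by (2).

**Condition 1.** *The sequence $\theta_t$ is adapted to a filtration for which $Y_t$ is Markov, and $\|\theta_{t+1}-\theta_t\|\le H\beta_t$ for some constant $H$.*

We study two properties:
$$
\|\bar G_0(\theta_t)d_t-\bar h\|\to0,\tag{S}
$$
$$
\limsup_t\Big(\mathcal E_{\theta_t}(w_t)-\min_{\|w\|\le B}\mathcal E_{\theta_t}(w)\Big)\le0\quad\text{for every }B<\infty .\tag{O}
$$
Property (S) is the tracking conclusion of Zhang et al., stated for the unregularized system. It implies $\nabla_w\mathcal E^2_{\theta_t}(w_t)\to0$. Property (O) says that the critic does as well as any bounded choice of weights. For a realizable critic, (O) is equivalent to $\mathcal E_{\theta_t}(w_t)\to0$.

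We say that a property *always holds* if it holds almost surely for every problem, every initialization, and every policy sequence satisfying Condition 1.

**Theorem 1.** (Ridge thresholds) *Let $\lambda\in(0,\infty]$. The following statements are true for each of GEM and GQ2.*

*(a) Property (S) always holds if and only if $\bar\lambda<4/3$.*

*(b) Property (O) always holds if and only if $\lambda<2/3$. If $\lambda\ge2/3$, then $\mathcal E_{\theta_t}(w_t)=O(\epsilon_t^{1/3-\bar\lambda/2})$ always holds, and a two-state problem attains this order along a subsequence.*

*(c) For realizable critics, (O) always holds if and only if $\bar\lambda<4/3$.*

*(d) For realizable critics, $\sup_t\|d_t\|<\infty$ always holds if and only if $\lambda\le1$.*

*Each failure occurs almost surely under a deterministic policy sequence.*

Setting $\lambda=\infty$ gives the ridge-free case.

**Corollary 1.** *With no ridge, (S) always holds if and only if $4\beta>3+\alpha$. For every admissible $(\alpha,\beta)$, the worst-case projected Bellman error grows at the exact order $t^{(3-\alpha-2\beta)/6}$, and the iterates can be unbounded even for a realizable critic.*

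The failures in (c) and (d) have a geometric cause. At a singular policy, the solutions of $Aw=b$ form an affine space. As the policy moves among singular policies, the critic follows this space by orthogonal projection. A closed loop of policies can then translate the weights by a fixed amount, however slowly the loop is traversed.

The positive results use the mean dynamics in critic time,
$$
\dot z=\bar h-\bar G_{\eta(\tau)}(\theta(\tau))z,\qquad z=(\kappa,w),\tag{3}
$$
where $\theta_t$ and $\eta_t$ are interpolated linearly between the times $\tau_t$. We write $\epsilon=\epsilon_t$ on $[\tau_t,\tau_{t+1})$, so that $\|\dot A\|=O(\epsilon)$. The next lemma shows that the scalar calculation is the worst case in every dimension.

**Lemma 1.** *Let $z$ solve (3), with any measurable $\eta(\tau)\ge0$. Let $E\doteq\epsilon^{-g}$ with $g>0$, and suppose that $\|z\|=O(E)$ and $\eta=O(E^{-2})$. Then*
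$$
\|\bar G_0(\theta)z-\bar h\|=O(E^{-1}+\epsilon^{2/3}E),\qquad\mathcal E_\theta(w)=O(1+\epsilon^{1/3}E).
$$
*If $g<1/3$, then $z$ satisfies (O).*

## 4. Off-Policy Actor-Critic at Singular Policies

We now let (2) generate the policy, and we assume that both critics are realizable. Any bias is then caused by the algorithm alone. We fix the initial parameter $\theta^{\rm in}$ and the initial critics, and let $t_0\to\infty$, which makes the initial stepsizes small.

Actor time is $\sigma_t\doteq\sum_{l=t_0}^{t-1}\beta_l$. With exact critics, the actor would follow the rescaled gradient flow
$$
\vartheta'(\sigma)=F(\vartheta(\sigma)),\qquad\vartheta(0)=\theta^{\rm in},\qquad F\doteq\Gamma(w^*)\Gamma(u^*)\nabla J .
$$
Let $s_{\min}(\theta)$ be the smallest singular value of the two key matrices. We say that the flow has *crossings of order at most $k$* on $[0,S]$ if $s_{\min}(\theta^{\rm in})>0$ and the following holds. Near each singular point on $\vartheta([0,S])$, there is a $C^1$ function $\varphi$ that vanishes at that point and satisfies
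$$
\nabla\varphi^\top\nabla J>0,\qquad s_{\min}\ge|\varphi|^k .
$$
If the product of the two determinants has only simple zeros along the flow, we can take $k=1$. A finite order is the typical case.

**Lemma 2.** *Suppose that $\pi_\theta$ is real analytic and $s_{\min}\not\equiv0$. For Lebesgue-almost every $\theta^{\rm in}$ and every $S$, the flow has crossings of finite order on $[0,S]$.*

**Theorem 2.** (Passage) *Suppose that the flow has crossings of order at most $k$ on $[0,S]$, and that $\lambda>\frac{2k}{2k+1}$. As $t_0\to\infty$:*

*(a) $\max_{\sigma_t\le S}\|\theta_t-\vartheta(\sigma_t)\|\to0$ in probability.*

*(b) Suppose further that the hypothesis holds for every $S$ and that $\vartheta(\sigma)\to\theta^*$, where $\nabla^2J(\theta^*)\prec0$ and $s_{\min}(\theta^*)>0$. Then $\Pr(\theta_t\to\theta^*)\to1$.*

In particular, every $\lambda\ge1$ works for all orders, and so does the ridge-free algorithm. Since $J$ is bounded, $\inf_\sigma\|\nabla J(\vartheta(\sigma))\|=0$. In the setting of Lemma 2, these algorithms therefore have $\inf_t\|\nabla J(\theta_t)\|\to0$ in probability from almost every initialization, with no bias term.

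The exponent in Theorem 2 is sharp for every $k$.

**Theorem 3.** (Trapping) *For each integer $k\ge1$, there is a four-state problem with realizable critics and an analytic scalar parameterization such that $J'>0$ everywhere and $J(0)<\frac12\sup J$. Its only singular parameter is $0$, where the crossing has order $k$. For every $\theta^{\rm in}<0$, every $\eta_0>0$ and every $0\le\lambda<\frac{2k}{2k+1}$,*
$$
\Pr(\theta_t<0\text{ for all }t\ge t_0)\to1\qquad\text{as }t_0\to\infty .
$$

Near a singular policy, the mean update stops constraining one direction of the weights. A ridge-free critic keeps the value it has already learned in that direction, which remains nearly correct during a short crossing. A heavy ridge erases this value and selects the minimum-norm solution. The resulting error does not shrink with $\eta_0$, and it can reverse the actor's direction.

**Gated Ridge:** By Theorem 1(b), and Theorem 3 with $k=1$, no value of $\lambda$ guarantees both (O) and passage. We therefore use, in each critic, the ridge weight
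$$
\eta_t\,\mathbb I\{\eta_t\|w_t\|^2\ge1\}\tag{4}
$$
in place of $\eta_t$. This is a vanishing version of the switching $\sigma$-modification from adaptive control (Ioannou and Tsakalis, 1986). It requires no bound on $w^*$ and no knowledge of whether the critics are realizable.

**Theorem 4.** (Gated ridge) *Use (4) with $0<\lambda<2/3$. Then (S) and (O) always hold, with or without realizability. For realizable critics, both conclusions of Theorem 2 hold for every finite order $k$.*

## 5. Examples

We now describe the problems used for the lower bounds. Let $p(\theta)\doteq1/(1+e^{-\theta})$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

**Example 1:** States and actions are $\{1,2\}$, and the action selects the next state. The behavior is uniform, $\gamma=0.9$, and all rewards and interests equal $1$. The target takes action $2$ with probability $p(\theta)$. We use the features $x(s)=s$ and $\tilde x(s,a)=a$, following Tsitsiklis and Van Roy (1996). Both critics have
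$$
A=1.15-1.35\,p(\theta),\qquad b=3/2,\qquad C=5/2 .
$$
Thus $A$ has a simple zero at $p=23/27$.

**Example 2:** A state is a pair $(j,\iota)$ with type $j\in\{1,2\}$ and sign $\iota=\pm1$. The actions are $\{0,1,2\}$, the behavior is uniform, and $\gamma=0.95$.

- With probability $1/19$, the next state is uniform. Otherwise the state is unchanged, except that actions $0$ and $1$ in type $1$ redraw the sign uniformly.
- The reward is $\iota$ for action $2$ in type $1$, and zero otherwise.
- With $e_0\doteq0$, the GQ2 features are $\iota e_a$ in type $1$ and $2a\iota e_1$ in type $2$.
- With $\chi\doteq\iota\,\mathbb I\{j=1\}$, the interest is $1+\chi$ and the GEM features are $(1,\chi)$.

Target policies ignore the sign. In type $1$, they take actions $1,2$ with probabilities $\pi_1,\pi_2$. In type $2$, they take each of the actions $0,1$ with probability $(2-\bar a)/3$, so that $\bar a$ is the mean action. Put
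$$
\omega\doteq21-10.8\,\bar a,\qquad n\doteq(-0.9\pi_1,\ 1-0.9\pi_2)^\top .
$$
Every $\omega\in[-\frac12,\frac12]$ is attained by a policy with full support.

The transition matrices of these policies and of $\mu$ are symmetric, so $d_\mu$ is uniform. Functions that are odd in $\iota$ have mean zero after the sign is redrawn. For GQ2, this gives
$$
6A=\begin{bmatrix}\omega&0\\n_1&n_2\end{bmatrix},\qquad6b=e_2,\qquad6C=\mathrm{diag}(21,1).\tag{5}
$$
For GEM, $A=\mathrm{diag}(1-\gamma,n_2/2)$, $b=(1,\frac12)^\top$ and $C=\mathrm{diag}(1,\frac12)$. Since $\gamma P_\pi\chi=0.9\pi_2\chi$, the Bellman equations give
$$
q_\pi=\tilde x_2/n_2,\qquad m_\pi=\frac1{1-\gamma}+\frac\chi{n_2},\qquad J=\frac{\pi_2}{2n_2}.
$$
Both critics are therefore realizable. For arbitrary critic weights, the mean actor update is
$$
\tfrac12\Gamma(w)\Gamma(u)\,w_2\,(u_1\nabla\pi_1+u_2\nabla\pi_2).\tag{6}
$$

**Example 3:** This problem gives GEM a key matrix of the form (5). States are pairs $(j,\iota)$ with $j\in\{0,1,2\}$. The action selects the next state, the behavior is uniform, and $\gamma=0.9$.

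The target moves from $(j,\iota)$ to $(j',\iota)$ with probability $M_{jj'}$, and otherwise to a uniform state. The nonzero entries are $M_{00}=\pi_2$, $M_{10}=\pi_1$ and $M_{12}=M_{22}=(5-\omega)/5.4$, with $\pi_1$ and $|\omega|$ small. The interest is $1+\iota\,\mathbb I\{j=0\}$. The features are $\iota j$, $\iota\,\mathbb I\{j=0\}$, and the three indicators of $j$.

The odd and even features decouple in (3). The odd block has $3A$ equal to the matrix in (5), with $3b=e_2$ and $3C=\mathrm{diag}(5,1)$. The odd part of $m_\pi$ is $\iota\,\mathbb I\{j=0\}/n_2$, and the indicators span all even functions. Hence GEM is realizable.

## 6. Related Work

The closest work is Zhang et al. (2020), from which we take the algorithms and the question about $\eta=0$. Its critic analysis applies the tracking theorem of Konda (2002), which needs uniform positive definiteness. Two-timescale theorems in the tradition of Borkar (1997) need a unique fast equilibrium that is Lipschitz in the slow variable; see Mahadevan et al. (2026) for a recent treatment of Markovian noise. Without a ridge, both requirements fail at a singular policy.

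Singular key matrices have been studied for a *fixed* target policy. Yu (2017) proves convergence of gradient TD methods without assuming nonsingularity, and Na and Lee (2026) analyze a regularized method in the singular regime. Perdomo et al. (2023) characterize when linear estimators can succeed, and Amortila et al. (2026) give refined bounds under invertibility. Kolter (2011) shows that off-policy fixed points can have arbitrarily large error, and Manek and Kolter (2022) show that regularization need not repair them. Theorem 3 concerns a different failure, in which the unregularized fixed point is exact at every parameter but one and the actor is still trapped.

Later analyses with changing policies keep the critic well conditioned, for example through a constant ridge (Zhang et al., 2021) or sufficiently long multi-step returns (Chen et al., 2022). We know of no earlier tracking threshold for a gradient critic whose key matrix changes rank.

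Several of our ideas have precedents elsewhere. Parameter drift followed by bursts of error is familiar in adaptive control (Anderson, 1985). There the ridge is called the $\sigma$-modification (Ioannou and Kokotović, 1984), and its switching version is due to Ioannou and Tsakalis (1986). The drift in Theorem 1(d) is a geometric phase, as in the adiabatic theory of contractions (Avron et al., 2012). Fractional exponents are typical of slow passage through a degeneracy (Berglund and Gentz, 2006). Our proofs use Poisson-equation averaging (Benveniste et al., 1990) and modified, time-weighted energies of the kind used in hypocoercivity (Villani, 2009).

## 7. Conclusion

We have found the ridge exponents at which gradient critics gain or lose their guarantees under a changing policy. The exponent $2/3$ also separates passage from trapping at a simple singularity, and a gated ridge gives the favorable behavior from both sides. We have not treated stepsizes with $\alpha\le2/3$ or the boundary case $\lambda=2k/(2k+1)$ for the actor. Our actor results assume realizability and hold with probability tending to one as the initial stepsizes shrink.

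## A. Proofs

We write $c$ for a small positive constant that may change from line to line. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the problem, the algorithm's constants and the initial values, but not on time or on $t_0$.

Assumption 4 gives $\epsilon\gtrsim1/\tau$ and $\min\{\tau,\epsilon^{-\lambda}\}\asymp\epsilon^{-\bar\lambda}$. The ratio $\epsilon$ changes by a bounded factor on $[\tau,2\tau]$, and on any interval of actor time with bounded length. Every solution of (3) satisfies
$$
\frac d{d\tau}\|z\|^2=2\kappa^\top b-2\|\kappa\|_C^2-2\eta\|w\|^2\le\|b\|_{C^{-1}}^2-\|\kappa\|_C^2-2\eta\|w\|^2 .\tag{7}
$$
In particular, $\|z\|\lesssim\sqrt\tau$, and $z$ moves by $O(\alpha_t\sqrt{\tau_t})=o(1)$ between consecutive grid times. Since $z^\top\bar G_\eta z\ge0$, the distance between two solutions never increases. For the gated ridge, we interpolate the weight (4) by a step function.

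### A.1. Removing the Noise

**Lemma 3.** *Let $g_t(\cdot)$ be adapted random functions with stationary mean zero, and let $T$ be a stopping time. Suppose that $\|g_t\|_\infty\le a_t$ for $t_1\le t<T$ and $\|g_t-g_{t-1}\|_\infty\le a'_t$ for $t_1<t<T$, with deterministic bounds. Then*
$$
\mathbb E\sup_{t_2\le T}\Big\|\sum_{t=t_1}^{t_2-1}g_t(Y_t)\Big\|\lesssim\Big(\sum_{t\ge t_1}a_t^2\Big)^{1/2}+\sum_{t>t_1}a'_t .
$$

*Proof.* Let $P_Y$ be the kernel of the finite ergodic chain $Y_t$. The Poisson equation $\hat g_t-P_Y\hat g_t=g_t$ has a solution that is a fixed linear function of $g_t$. Write
$$
g_t(Y_t)=\big[\hat g_t(Y_{t+1})-P_Y\hat g_t(Y_t)\big]+\big[\hat g_t(Y_t)-\hat g_t(Y_{t+1})\big].
$$
Doob's inequality bounds the stopped sum of the first terms, which are martingale differences. The second terms sum to
$$
\hat g_{t_1}(Y_{t_1})-\hat g_{t_2-1}(Y_{t_2})+\sum_{t_1<t<t_2}(\hat g_t-\hat g_{t-1})(Y_t).\qquad\square
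$$

**Lemma 4.** *Under Condition 1, with or without gating, let $z^{t_1}$ solve (3) from $z^{t_1}(\tau_{t_1})=d_{t_1}$. Then*
$$
\sup_{t\ge t_1}\|d_t-z^{t_1}(\tau_t)\|\to0\quad\text{in probability as }t_1\to\infty .
$$
*This holds for a fixed run, and also for $t_1=t_0$ with a fixed initial value.*

*Proof.* Put $Z\doteq1+\|d_{t_1}\|/\sqrt{\tau_{t_1}}$. By (7), $\|z^{t_1}\|\lesssim Z\sqrt\tau$ with a deterministic constant. Let $\Delta_t\doteq(d_t-z^{t_1}(\tau_t))/Z$, and let $T$ be the first time that $\|\Delta_t\|>1$. Let $\zeta_t(y)$ be the update direction in (1) minus its stationary mean, divided by $Z$. For $t<T$, we have $\|\zeta_t\|_\infty\lesssim\sqrt{\tau_t}$ and
$$
\Delta_{t+1}=(I-\alpha_t\bar G)\Delta_t+\alpha_t\zeta_t(Y_t)+O(\alpha_t^2\sqrt{\tau_t}),
$$
where $\bar G$ is the mean matrix at step $t$. Hence
$$
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+g_t(Y_t)+O(\alpha_t^2\tau_t),\qquad g_t\doteq2\alpha_t\Delta_t^\top\zeta_t .
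$$
Both $\Delta_t$ and $\zeta_t$ have increments $O(\alpha_t\sqrt{\tau_t})$, and $\alpha_{t-1}-\alpha_t\lesssim\alpha_t^2$. So Lemma 3 applies with $a_t\asymp\alpha_t\sqrt{\tau_t}$ and $a'_t\asymp\alpha_t^2\tau_t$. Since $\sum_{t\ge t_1}\alpha_t^2\tau_t\asymp t_1^{2-3\alpha}$, Markov's inequality gives, for $0<\delta\le1$,
$$
\Pr\big(\sup\nolimits_t\|\Delta_t\|>\delta\big)\lesssim\delta^{-2}t_1^{1-3\alpha/2}\to0 .
$$
If $t_1=t_0$, then $Z$ is bounded and the claim follows. For a fixed run, the case $\delta=1$ shows that $\sup_t\|d_t\|/\sqrt{\tau_t}<\infty$ almost surely. Thus $Z$ is almost surely bounded in $t_1$, and the claim follows again. $\square$

The quantities in (S) and (O) are uniformly Lipschitz in $d_t$. By Lemma 4, a bound on their upper limits that holds for all solutions of (3) also holds almost surely for (1). Moreover, $d_t$ almost surely stays at bounded distance from any given solution.

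In the closed loop, we stack the two critics into one block-diagonal system. Let $\bar F(\theta,d)$ be the stationary mean of the update direction in (2). It is bounded and Lipschitz.

**Lemma 5.** *Run (1) and (2) from fixed initial values, and let $z\doteq z^{t_0}$. With probability tending to one as $t_0\to\infty$, the distance $\sup_t\|d_t-z(\tau_t)\|$ is at most a deterministic $o(1)$, and there is a sequence $\bar\theta_t$ with*
$$
\bar\theta_{t+1}=\bar\theta_t+\beta_t\bar F(\theta_t,d_t),\qquad\|\bar\theta_t-\theta_t\|\le\epsilon_t\quad\text{for all }t\ge t_0 .
$$

*Proof.* The first claim is Lemma 4. Stop when $\|d_t\|/\sqrt{\tau_t}$ exceeds a large constant. With probability tending to one, this never happens.

Let $g_t(y)$ be the actor's increment minus its stationary mean. Lemma 3 applies with $a_t\asymp\beta_t$ and $a'_t\asymp\beta_t\alpha_t\sqrt{\tau_t}\lesssim t^{-\beta-1/2}$. It gives the bound $O(t_1^{1/2-\beta})=O(\epsilon_{t_1}t_1^{1/2-\alpha})$. Apply Markov's inequality at level $\epsilon_{t_1}/4$, and take a union bound over $t_1=2^jt_0$. With probability tending to one, every partial sum of $g_l(Y_l)$ starting at any $t\ge t_0$ has norm at most $\epsilon_t$. The series then converges, and we take $\bar\theta_t\doteq\theta_t+\sum_{l\ge t}g_l(Y_l)$. $\square$

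### A.2. Proof of Lemma 1

Define
$$
r\doteq b-Aw,\qquad\xi_1\doteq r-C\kappa,\qquad\xi_2\doteq A^\top\kappa,\qquad f\doteq\eta(b-r)-\dot Aw .
$$
Then $\mathcal E^2=\|r\|_{C^{-1}}^2$ and $Q\doteq\|\xi_1\|^2+\|\xi_2\|^2=\|\bar G_0z-\bar h\|^2$. Equation (3) gives
$$
\dot r=-A\xi_2+f,\qquad\dot\xi_1=-C\xi_1-A\xi_2+f,\qquad\dot\xi_2=A^\top\xi_1+\dot A^\top\kappa .
$$
The terms containing $A$ cancel in $\dot Q$. Using also $C^{-1}r=\kappa+C^{-1}\xi_1$, we obtain
$$
\begin{aligned}
\dot Q&\le-\|\xi_1\|_C^2+O\big(\|f\|^2+\epsilon\|\kappa\|\sqrt Q\big),\\
\tfrac d{d\tau}\mathcal E^2&=-2\|\xi_2\|^2-2\xi_1^\top C^{-1}A\xi_2+2r^\top C^{-1}f .
\end{aligned}
$$
For a sufficiently large constant $K_0$, the function $L\doteq\mathcal E^2+K_0Q$ therefore satisfies
$$
\dot L\le-Q+2r^\top C^{-1}f+O\big(\|f\|^2+\epsilon\|\kappa\|\sqrt Q\big).\tag{8}
$$

**(i) The two bounds.** Fix a large time $\tau$, and freeze $\epsilon$ and $E$ at their values there. Consider the preceding window of length
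$$
T\doteq\min\{E^2,\epsilon^{-2/3}\}=o(\tau),
$$
with local time $s\in[0,T]$. Put $\Phi\doteq\|\kappa\|^2+E^2/T\ge1$. By (7), $\int_0^T\Phi\lesssim E^2$.

On the window, $\eta\lesssim1/T$, $\epsilon\le T^{-3/2}$ and $\|r\|^2\lesssim\Phi+Q$. These imply
$$
\|f\|^2\lesssim\frac{\Phi+Q}{T^2},\qquad\|r\|\|f\|\lesssim\frac{\Phi+Q}T,\qquad\epsilon\|\kappa\|\sqrt Q\le\frac QT+\frac\Phi{T^2}.
$$
Since $T\to\infty$, for large $\tau$ we have
$$
\dot L\le-\frac Q2+O\Big(\frac\Phi T\Big),\qquad\dot Q\lesssim\frac QT+\frac\Phi{T^2}.\tag{9}
$$
Multiply the first inequality by $s$ and integrate. Because $L\lesssim\Phi+Q$,
$$
TL(T)+\int_0^TsQ\lesssim E^2+\int_0^TQ .
$$
We have $Q\lesssim E^2$ pointwise, so $\int_0^TQ\le O(s_0E^2)+s_0^{-1}\int_0^TsQ$ for any $s_0>0$. Taking $s_0$ to be a large constant gives
$$
TL(T)+\int_0^TsQ\lesssim E^2 .
$$
The second inequality in (9) now yields
$$
T^2Q(T)=\int_0^T(2sQ+s^2\dot Q)\lesssim\int_0^T(sQ+\Phi)\lesssim E^2 .
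$$
Thus $\sqrt Q\lesssim E/T$ and $\mathcal E\lesssim E/\sqrt T$ at time $\tau$. These are the two stated bounds.

**(ii) Property (O).** Let $g<1/3$, so that $\epsilon E^3\to0$. By (i), $r$ and $\kappa$ are bounded, $Q\lesssim E^{-2}$, and $\|f\|\lesssim E^{-2}$. Take a longer window ending at $\tau$, with length $T'$ satisfying
$$
E^2\ll T'\ll\min\{E^3,(\epsilon E)^{-1}\}.
$$
Fix $w^\circ$ with $\|w^\circ\|\le B$. Put $r^\circ\doteq b-Aw^\circ$, and let $U$ be the maximum of $\|r^\circ\|_{C^{-1}}^2$ on the window. Since $\epsilon T'\to0$, we have $U=\mathcal E^2_{\theta(\tau)}(w^\circ)+o(1)$. Moreover,
$$
\begin{aligned}
\frac d{d\tau}\big(\|\kappa\|^2+\|w-w^\circ\|^2\big)
&=2\kappa^\top r^\circ-2\|\kappa\|_C^2-2\eta w^\top(w-w^\circ)\\
&\le U-\|\kappa\|_C^2+\eta B^2/2 .
\end{aligned}
$$
As $E^2/T'\to0$, some time in the window has $\|\kappa\|_C^2\le U+o(1)$. At that time $L\le U+o(1)$, because $Q\to0$.

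Next write $f=\eta(r^\circ-r+Aw^\circ)-\dot Aw$, and note that $\|A^\top C^{-1}r\|\lesssim\sqrt Q\lesssim E^{-1}$. This gives
$$
2r^\top C^{-1}f\le\eta(U-\mathcal E^2)+O(E^{-3}+\epsilon E).
$$
By (8), $\dot L\le\eta(U-L)+O(E^{-3}+\epsilon E)$. So $(L-U)_+$ increases by at most $O(T'(E^{-3}+\epsilon E))=o(1)$ on the rest of the window. We conclude that $\mathcal E^2\le U+o(1)$ at time $\tau$, uniformly in $w^\circ$. $\square$

### A.3. Proof of Theorem 1

By Lemma 4, it suffices to study (3).

**(i) Sufficiency in (a) and (b).** Equation (7) gives $\frac d{d\tau}\|z\|^2\le O(1)-c\eta\|z\|^2$. Since $\eta$ is nonincreasing,
$$
\|z\|^2\lesssim\min\{\tau,1/\eta\}\asymp\epsilon^{-\bar\lambda},\tag{10}
$$
with a constant that does not depend on the policy sequence. Lemma 1 with $g=\bar\lambda/2$ gives (S) for $\bar\lambda<4/3$, property (O) for $\lambda<2/3$, and the upper bound in (b).

**(ii) Sufficiency in (c) and (d).** For a realizable critic, the error $e\doteq(\kappa,w-w^*(\theta))$ satisfies
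$$
\dot e=-\bar G_\eta e-(0,\ \eta w^*+\dot w^*).\tag{11}
$$
Therefore $\frac d{d\tau}\|e\|\le-c\eta\|e\|+O(\eta+\epsilon)$. If $\lambda\le1$, then $\epsilon\lesssim\eta$ and $e$ is bounded. If $\lambda>1$, the same inequality gives
$$
\|e\|\lesssim1+\min\Big\{\epsilon/\eta,\ \int^\tau\epsilon\Big\}\lesssim\epsilon^{1-\bar\lambda}\log(2\tau).
$$
For $\bar\lambda<4/3$, choose $g$ with $(\bar\lambda-1)_+<g<\min\{1/3,\lambda/2\}$ and apply Lemma 1.

**(iii) Necessity in (a) and (b).** Let $\bar\lambda\ge2/3$, and use Example 1. Put $E\doteq\epsilon^{-\bar\lambda/2}$, so that
$$
E^{-1}\le\epsilon^{1/3},\qquad\eta\lesssim E^{-2},\qquad E^2\lesssim\tau .
$$
We construct the policy together with the solution $z$ that starts at zero. Condition 1 allows $A$ to move at speed $H'\epsilon$ near its zero, for any constant $H'$. We will keep $|A|\lesssim\epsilon^{1/3}$. Then (10) and $\dot\kappa=-C\kappa+b-Aw$ give $|\kappa|\lesssim\epsilon^{1/3}E$. Consequently,
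$$
|\dot w|\le|A\kappa|+\eta|w|\lesssim\epsilon^{2/3}E,\tag{12}
$$
with a constant independent of $H'$.

Hold $A=0$ until a large time, and then repeat the following cycle, rounding switching times to the grid. If the cycle starts at $\tau$, freeze $\epsilon$ and $E$ at that time. Move $A$ to $1/E$, which takes time $o(\tau)$, and hold it there. While $A$ is constant,
$$
\frac d{d\tau}(Cw+A\kappa)=Ab-(A^2+C\eta)w .
$$
Suppose that $|w|\le c_1E$ throughout $[2\tau,3\tau]$. For a small constant $c_1$, the right side is at least $b/(2E)$, so its integral is at least $cE$. But $Cw+A\kappa$ changes by at most $2Cc_1E+O(1)$. This is a contradiction when $c_1$ is small enough.

At the first time in $[2\tau,3\tau]$ with $|w|\ge c_1E$, start moving $A$ to $-\mathrm{sign}(w)\epsilon^{1/3}$. This takes time $O(\epsilon^{-2/3}/H')$. By (12), $w$ changes by at most $c_1E/2$ if $H'$ is large. The cycle ends there, with
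$$
b-Aw\ge b+\tfrac12c_1\epsilon^{1/3}E .
$$
The iterates almost surely stay at bounded distance from $z$, and $A\to0$. Hence, at the ends of all late cycles,
$$
\mathcal E_{\theta_t}(w_t)-\mathcal E_{\theta_t}(0)\gtrsim\epsilon_t^{1/3-\bar\lambda/2},\qquad
|\nabla_w\mathcal E^2_{\theta_t}(w_t)|\gtrsim\epsilon_t^{2/3-\bar\lambda/2}.
$$
The first bound completes (b). The second contradicts (S) when $\bar\lambda\ge4/3$.

**(iv) Necessity in (d).** Use Example 2 for GQ2 and the odd block of Example 3 for GEM, writing $w$ for the weights in both cases. Let each of $\pi_1,\pi_2,\omega$ be an affine function of the sigmoid of its own parameter. The residual $r$ is a fixed positive multiple of $(-\omega w_1,\ 1-n^\top w)$.

Write $n=\varrho^{-1}(-\sin\phi,\cos\phi)^\top$, where $\cos\phi\ge c$. The coordinate along the line $n^\top w=1$ is $\ell\doteq w_1\cos\phi+w_2\sin\phi$. From (3) and (5),
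$$
\dot\ell=\varrho\dot\phi-\eta\ell+O\big(\epsilon\|r\|+|\omega|\|\kappa\|\big),\qquad
\ell\cos\phi=w_1+O(1+\|r\|).\tag{13}
$$
The map $(\pi_1,\pi_2)\mapsto(\varrho,\phi)$ is a local diffeomorphism. We can therefore choose a smooth loop of policies with $I_0\doteq\oint\varrho\,d\phi>0$. Traverse it once per unit of actor time. There are infinitely many traversals because $\sum_t\beta_t=\infty$. Each takes critic time $\asymp1/\epsilon$, and interpolation changes its line integral by $o(1)$.

Let $\lambda>1$, and keep $\omega=0$. If a solution were bounded, Lemma 1 with a small $g$ would give $r\to0$. Since $\eta/\epsilon\to0$, equation (13) shows that each traversal would add $I_0+o(1)$ to $\ell$. This contradicts boundedness, so every solution is unbounded.

**(v) Necessity in (c).** Let $\bar\lambda\ge4/3$, and put $E\doteq\epsilon^{-1/3}$. Then $\eta/\epsilon\lesssim1/E$ and $\epsilon\tau\gtrsim E$. Use the same loop. Keep $\omega=0$ except for a pulse at each large time $\tau=2^j$. In a pulse, $\omega$ rises to $1/E$ and returns to zero within critic time $O(E^2)$.

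Suppose that a solution eventually has $\|r\|\le c_1$. Since $\dot\kappa=r-C\kappa$, it eventually has $\|\kappa\|\lesssim c_1$ as well. At the peak of a pulse, $|w_1|\lesssim c_1E$. Because $\eta E^2$ and $\epsilon E^2$ tend to zero, (13) gives
$$
|\ell|\lesssim c_1E+1\quad\text{throughout every late pulse}.\tag{14}
$$
Between consecutive pulses there are at least $cE$ traversals. Freeze $E$ on this interval. For small $c_1$, equation (13) shows that each traversal takes $\ell$ to at least
$$
\ell+I_0/2-K_1|\ell|/E,
$$
where $K_1$ does not depend on $c_1$. For large $E$, this map is increasing, and it adds at least $I_0/4$ while $|\ell|\le I_0E/(4K_1)$. Partial traversals change $\ell$ by $O(1+|\ell|/E)$.

Starting from (14), we thus reach $\ell\ge c_2E$ at the next pulse, where $c_2>0$ is the same for all small $c_1$. This contradicts (14) once $c_1$ is small enough. Every solution therefore has $\limsup\|r\|\ge c_1$ for one fixed $c_1>0$, and (O) fails almost surely. $\square$

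### A.4. Proof of Lemma 2

The product of the two determinants is a nonzero analytic function, and $s_{\min}$ is at least a constant times its absolute value. We use two standard facts about the zero set $\mathcal Z$ of such a function (Bierstone and Milman, 1988).

1. The set $\mathcal Z$ has a locally finite stratification into analytic submanifolds of dimension at most $K-1$. Near any point of a $(K-1)$-dimensional stratum, $\mathcal Z$ coincides with that stratum.
2. Locally, the absolute value of the function is at least $c\,\mathrm{dist}(\cdot,\mathcal Z)^k$ for some finite $k$. This is Łojasiewicz's inequality.

The fields $F$ and $\nabla J$ have the same orbits. For a stratum $\mathcal M$, map $(\sigma,\theta)\in\mathbb R\times\mathcal M$ to the point reached from $\theta$ by the flow of $\nabla J$ in time $-\sigma$. The differential of this map is onto exactly when $\mathcal M$ is a hypersurface and $\nabla J$ is transversal to it at $\theta$.

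By Sard's theorem, almost every $\theta^{\rm in}$ lies outside $\mathcal Z$ and is a regular value of all these maps. Its orbit meets $\mathcal Z$ only transversally, and hence finitely often on $[0,S]$. At each crossing, take $\varphi$ to be a small multiple of the signed distance to the stratum. $\square$

### A.5. Proof of Theorem 2

We work on the event of Lemma 5. Here $o(1)$ refers to $t_0\to\infty$, and constants may depend on $S$.

**(i) A Lyapunov function.** Write the stacked error in (11) as $e=(\kappa,e_w)$. Then
$$
\begin{aligned}
\tfrac d{d\tau}\|e\|^2&\le-2\|\kappa\|_C^2+O\big((\epsilon+\eta)\|e\|\big),\\
\tfrac d{d\tau}\kappa^\top Ae_w&=-\|Ae_w\|^2-\kappa^\top(C+\eta I)Ae_w+\|A^\top\kappa\|^2+O\big(\epsilon\|e\|^2+(\epsilon+\eta)\|e\|\big).
\end{aligned}
$$
For a small constant $c_0>0$, define $N^2\doteq\|e\|^2+c_0\kappa^\top Ae_w\asymp\|e\|^2$. By Young's inequality, the leading terms in the derivative of $N^2$ are at most $-c(\|\kappa\|^2+\|Ae_w\|^2)$. Hence
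$$
\frac{dN}{d\tau}\le-c\,s_{\min}(\theta)^2N+O(\epsilon N+\epsilon+\eta).\tag{15}
$$
Interpolate $\bar\theta$ linearly in actor time. By Lemma 5,
$$
\bar\theta'=F(\bar\theta)+O(N)+o(1).\tag{16}
$$

**(ii) Part (a).** On $[0,S]$, we have $\epsilon_t\asymp\epsilon\doteq\epsilon_{t_0}$. Put $W\doteq\epsilon^{1/(2k+1)}$.

The crossing times of $\vartheta$ are isolated, so there are finitely many. Surround them by short intervals that avoid an initial interval $[0,\delta_1]$. Let $\sigma^*\le S$ be the first time at which either $\|\theta-\vartheta\|\ge\delta$, or both $\sigma\ge\delta_1$ and $N\ge\delta$. If there is no such time, put $\sigma^*=S$.

For a small fixed $\delta$ and large $t_0$, continuity and (16) give the following facts before $\sigma^*$.

- Outside the crossing intervals, $s_{\min}(\theta)\ge c$.
- Inside each crossing interval, $s_{\min}(\theta)\ge|\varphi(\theta)|^k$ and $\frac d{d\sigma}\varphi(\bar\theta)\ge c$.

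Since $\|\bar\theta-\theta\|\le\epsilon=o(W)$, the set of actor times with $s_{\min}(\theta)<W^k$ has measure $O(W)$. As $W^{2k}/\epsilon=1/W$, it follows that
$$
\int_{\sigma'}^\sigma\frac{s_{\min}^2}\epsilon\ge\frac{\sigma-\sigma'}W-O(1)\qquad\text{for }\sigma'\le\sigma\le\sigma^* .
$$
Rewrite (15) in actor time and apply Grönwall's inequality:
$$
N(\sigma)\lesssim e^{-c\sigma/W}+W\Big(1+\frac{\eta_{t_0}}\epsilon\Big)
\lesssim e^{-c\sigma/W}+\epsilon^{\frac1{2k+1}}+\epsilon^{\lambda-\frac{2k}{2k+1}} .
$$
So $N$ is bounded, $\int_0^{\sigma^*}N=o(1)$, and $N=o(1)$ on $[\delta_1,\sigma^*]$. Applying Grönwall's inequality to (16) gives $\|\theta-\vartheta\|=o(1)$ on $[0,\sigma^*]$. Neither stopping condition can therefore occur for large $t_0$, which proves (a).

**(iii) Part (b).** Choose a ball around $\theta^*$ on which $s_{\min}\ge c$ and $(\theta-\theta^*)^\top F(\theta)\le-c\|\theta-\theta^*\|^2$. Choose $S$ so that $\vartheta(S)$ is within a quarter of the radius from $\theta^*$. By (ii), $N(S)=o(1)$ and $\bar\theta(S)=\vartheta(S)+o(1)$.

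While $\theta$ and $\bar\theta$ remain in the ball, (15) gives $dN/d\tau\le-cN+O(\epsilon+\eta)$, so $N$ stays $o(1)$. With $d^*(\theta)$ denoting the exact stacked critic, we also have
$$
\frac d{d\sigma}\|\bar\theta-\theta^*\|\le-c\|\bar\theta-\theta^*\|+O\big(\|d_t-d^*(\theta_t)\|+\epsilon_t\big).\tag{17}
$$
The last term is uniformly $o(1)$, so the paths never leave the ball.

On this event, (15) gives $N\to0$ as $\tau\to\infty$ for every solution of (3). Lemma 4, applied to the fixed run, then gives $\|d_t-d^*(\theta_t)\|\to0$ almost surely on the event. Equation (17) now implies $\theta_t\to\theta^*$. $\square$

### A.6. Proof of Theorem 3

In Example 2, set
$$
\pi_1=0.9\,p(\theta),\qquad\pi_2=0.1\,p(\theta),\qquad\omega=-\tfrac12\tanh^k\theta .
$$
The formula for $J$ gives $J'>0$ and $J(0)/\sup J=0.91/1.91<\frac12$. By (5), only $\theta=0$ is singular, and $s_{\min}\asymp|\theta|^k$ near it.

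**(i) A reference critic.** Let $z^\dagger(\theta,\eta)$ be the regularized equilibrium of the stacked critics with $\omega$ replaced by zero. Solving the linear equations gives
$$
u^\dagger=\frac n{\|n\|^2+6\eta},\qquad w_2^\dagger=\frac{n_2}{n_2^2+2\eta}.
$$
The first auxiliary coordinate of GQ2 is zero. The map $z^\dagger$ extends to a bounded Lipschitz function on $\mathbb R\times[0,\eta_0]$. Moreover,
$$
n_1\pi_1'+n_2\pi_2'=p'(\theta)\big(0.1-0.738\,p(\theta)\big),
$$
which is negative at $\theta=0$. By (6), there is a constant $c_3>0$ such that
$$
\bar F(\theta,d)\le-c_3\quad\text{whenever }|\theta|\le c_3,\ \ \|d-z^\dagger(\theta,\eta)\|\le c_3,\ \ \eta\in[0,\eta_0].\tag{18}
$$

Let $e\doteq z-z^\dagger$, with auxiliary part $e_\kappa$ and weight part $e_w$. The vector $\bar h-\bar G_\eta(\theta)z^\dagger$ has at most one nonzero entry. That entry is $O(|\omega|)$ and lies in the auxiliary part. Also $\|\dot z^\dagger\|\lesssim\epsilon$, because $|\dot\eta|\lesssim1/\tau$. Therefore
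$$
\tfrac12\tfrac d{d\tau}\|e\|^2\le-\|e_\kappa\|_C^2-\eta\|e_w\|^2+O\big(|\omega|\|e_\kappa\|+\epsilon\|e\|\big).
$$
Young's inequality gives
$$
\tfrac d{d\tau}\|e\|^2\le-c\eta\|e\|^2+O(\omega^2+\epsilon^2/\eta).\tag{19}
$$

**(ii) No crossing.** We work on the event of Lemma 5. Suppose that $t$ is the first index with $\theta_t\ge0$. Freeze $\epsilon=\epsilon_t$ and $\eta=\eta_t$, and put $W\doteq\delta\epsilon^{\lambda/(2k)}$ for a small constant $\delta$. Since $\lambda<1$, both $\epsilon/W$ and $\epsilon/\eta$ tend to zero as $t_0\to\infty$, uniformly in $t\ge t_0$.

The actor has bounded speed in actor time, so $|\theta|\lesssim W$ on $[\sigma_t-2W,\sigma_t]$. For small $\delta$, this window lies after the start of the run, because $\theta^{\rm in}<0$ is fixed. On the window, $\omega^2\lesssim\delta^{2k}\eta$.

The first half of the window has critic length $\asymp W/\epsilon$. By the assumption on $\lambda$,
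$$
\eta W/\epsilon\asymp\delta\,\epsilon^{\lambda\frac{2k+1}{2k}-1}
$$
grows as a positive power of $t$. At the start of the window, $\|e\|^2\lesssim\tau_t$ by (7). Equation (19) therefore gives $\|e\|^2\lesssim\delta^{2k}+o(1)$ on the second half.

Choose $\delta$ small, and then $t_0$ large. Now (18) applies to the iterates throughout the second half, so $\bar\theta$ decreases there by at least $c_3W$. Hence
$$
\theta_t\le\theta(\sigma_t-W)-c_3W+O(\epsilon)<0,
$$
which is a contradiction. $\square$

### A.7. Proof of Theorem 4

Let $\eta$ denote the schedule and $\hat\eta\le\eta$ the gated weight. Consider the event on which the distance in Lemma 4 is at most $1$. Whenever $\hat\eta=0$, we have $\eta_t\|w_t\|^2<1$, so the solution of (3) has $\eta\|w\|^2=O(1)$. Thus $\hat\eta\|w\|^2\ge\eta\|w\|^2-O(1)$ at all times.

Equation (7) again gives $\|z\|\lesssim\epsilon^{-\lambda/2}$. Lemma 1 applies with $g=\lambda/2<1/3$ and yields (S) and (O) for $z$. Letting $t_1\to\infty$ in Lemma 4 transfers both properties to the iterates.

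For the second claim, run the gated and ridge-free algorithms on the same data. The proof of Theorem 2 with $\lambda=\infty$ shows that, with probability tending to one, the ridge-free weights are bounded by a constant independent of $t_0$. This bound holds on $[0,S]$ in case (a) and for all time in case (b). Since $\eta_{t_0}\to0$, the gate never activates during that period when $t_0$ is large. The two runs then coincide. $\square$
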